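# Optimal antimicrobial dosing through a chain of compartments: three boluses or infinitely many

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest cumulative dose that achieves a prescribed log-reduction of an exponentially growing infection, when the drug enters the first of $n\ge2$ linear compartments in series and acts in the last. The kill rate is a saturating concave or sigmoidal function of the concentration, and every non-negative measure is allowed as a dosing schedule. For all sufficiently large targets, we prove that every optimal schedule holds the concentration exactly at Katriel's ideal value $c_{opt}$, apart from initial and final periods of bounded length. What happens in these periods depends on $n$. For $n=2$ the optimal schedule for large targets is unique, and consists of three boluses and one constant infusion, determined by two scalar equations. For $n\ge3$, every optimal schedule for a large target contains infinitely many boluses, which accumulate at both ends of the infusion. No genericity assumption is made on the kill curve or the rate constants.

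## 1 Introduction

An antimicrobial is used inefficiently at low concentrations, where it barely offsets microbial growth, and at high concentrations, where its effect saturates. Katriel (2023) made this tradeoff precise. Among all concentration profiles achieving a given log-reduction, the area under the curve ($AUC$) is smallest for a constant concentration $c_{opt}$ held for a finite time. For one-compartment pharmacokinetics he also found the best *bolus+continuous* schedule, that is, a loading dose followed at once by a constant infusion. Whenever that schedule includes an infusion, it maintains the same concentration $c_{opt}$, whatever the elimination rate. He conjectured that no other schedule does better in that model, and left more complex pharmacokinetics for later study.

The drug, however, is often not delivered where it acts. An oral drug treating a bloodstream infection occupies two compartments, as does an intravenous drug treating a tissue infection. An oral drug treating a tissue infection occupies three. In these cases a bolus cannot raise the concentration at the infection site instantly, and the microbes multiply while the drug is on its way. Our question is:

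> How many boluses does the most economical treatment use, and how does this depend on the number of compartments leading to the infection?

For a chain of $n\ge2$ compartments, under Katriel's pharmacodynamic assumptions (section 2), we obtain the following answers.

(i) For large targets, the optimal concentration equals $c_{opt}$ exactly, outside two periods of bounded length. The minimal $AUC$ then exceeds the ideal one by a constant independent of the target (section 3).

(ii) If $n=2$, then for every target an optimal schedule has one of three forms: one bolus; two boluses; or a bolus, a pause, a second bolus, a constant infusion, and a final bolus. In the last form the three boluses and the pause do not depend on the target. We give an explicit condition under which this form is the unique optimum (sections 4 and 5).

(iii) If $n\ge3$, an optimal infusion is always preceded and followed by infinitely many boluses. For large targets, therefore, no finite combination of boluses and infusions is optimal (section 6).

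The closest earlier work, apart from Katriel's, concerns cancer therapy. Leszczyński et al. (2020) and Ledzewicz and Schättler (2021) apply the maximum principle to related dosing problems. Ledzewicz and Schättler (2009) showed that adding a linear pharmacokinetic equation preserves a singular arc but raises its order from one to two. With bounded dosing rates this leads to infinitely many switches, or *chattering* (see Zelikin and Borisov 1994). In our problem boluses are allowed: chattering is absent for $n=2$ and first appears for $n=3$. It resembles the accumulation of contact points found by Robbins (1980) for third-order state constraints. The results here concern the global minimizers of a non-convex problem. We prove that they must reach the singular arc when the target is large, and that for $n\ge3$ they can neither enter nor leave it with finitely many doses.

## 2 The model

The microbial population satisfies $B'=[r-k(C(t))]B$, where $r>0$ and $C(t)$ is the concentration at the infection site. Throughout, the kill rate satisfies the assumptions of Katriel (2023):

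- **(A1)** $k(0)=0$, and $k$ is continuous and increasing on $[0,\infty)$ and twice differentiable on $(0,\infty)$.
- **(A2)** $k(c)\to k_{max}$ as $c\to\infty$, where $r<k_{max}<\infty$.
- **(A3)** For some $c_{infl}\ge0$, we have $k''>0$ on $(0,c_{infl})$ and $k''<0$ on $(c_{infl},\infty)$.

These hold for every Hill function with $k_{max}>r$. Let $zMIC$ be the solution of $k(c)=r$. By Lemma 1 of Katriel (2023), the function
$$f(c)=\frac{k(c)-r}{c}$$
has a unique critical point $c_{opt}$, which is its global maximizer, and $c_{opt}>\max(zMIC,c_{infl})$. Put
$$\sigma=f(c_{opt})=k'(c_{opt}),\qquad W(c)=c-\frac{k(c)-r}{\sigma}.$$
The function $W$ measures the rate at which drug exposure is wasted. It has two properties that we use repeatedly:

- **(W1)** $W\ge0$, with equality only at $c_{opt}$. Also $W''>0$ on $[c_{opt},\infty)$, and $W(c)/c\to1$ as $c\to\infty$.
- **(W2)** For some $c_1\in[0,c_{opt})$, we have $W'<0$ on $(c_1,c_{opt})$ and $W'>0$ on $(0,c_1)\cup(c_{opt},\infty)$.

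A *schedule* is a finite non-negative measure $u$ on $[0,\infty)$. Its mass $|u|$ is the cumulative dose, and its atoms are the boluses. Given $n\ge2$ and rates $\mu_1,\dots,\mu_n>0$, the pharmacokinetics are
$$dx_1=\mu_1(du-x_1\,dt),\qquad x_j'=\mu_j(x_{j-1}-x_j)\quad(2\le j\le n),\qquad C=x_n, \tag{2.1}$$
with $x(0-)=0$ and $x_1$ right-continuous. Equivalently, with $D=d/dt$,
$$P(D)C=u,\qquad P(D)=\prod_{j=1}^n\left(1+\frac{D}{\mu_j}\right).$$
The state $x$ is an invertible linear function of $(C,C',\dots,C^{(n-1)})$. The derivatives of $C$ up to order $n-2$ are continuous, and a bolus $m$ raises $C^{(n-1)}$ by $m/a$, where $a=1/(\mu_1\cdots\mu_n)$. Infusion at rate $c_{opt}$ maintains the state $\bar x=(c_{opt},\dots,c_{opt})$.

**Example.** The equation $P(D)C=u$ also covers chains with backward flow between neighbouring compartments and elimination from any of them, provided all drug is eventually eliminated. The rate matrix is then tridiagonal with negative real eigenvalues, and the transfer function from the first compartment to the last is a constant divided by the characteristic polynomial. Thus, after a choice of dose unit, the usual two-compartment intravenous model with a peripheral infection is the case $n=2$.

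Adding the equations (2.1) gives
$$d\Big(\sum_j x_j/\mu_j\Big)=du-C\,dt, \tag{2.2}$$
so that $AUC=|u|$ in our units. The natural-log reduction at time $T$ is
$$R(u,T)=\int_0^T[k(C)-r]\,dt,$$
and hence
$$|u|=\frac{R(u,T)}{\sigma}+\int_0^TW(C)\,dt+\int_T^\infty C\,dt. \tag{2.3}$$

Let $\mathcal S$ be the space of solutions of $P(D)w=0$ on $\mathbb R$. The identity
$$(1\pm D/\mu)w=\pm\mu^{-1}e^{\mp\mu t}(e^{\pm\mu t}w)' \tag{2.4}$$
and Rolle's theorem give the classical fact:

- **(Z)** A nonzero element of $\mathcal S$ has at most $n-1$ real zeros, counted with multiplicity.

Let $\hat g\in\mathcal S$ have a zero of order $n-1$ at $0$, with $\hat g^{(n-1)}(0)=1/a$. The response to a unit bolus is $g=\hat g\,\mathbf 1_{[0,\infty)}$. It is continuous, it is positive on $(0,\infty)$, and $C=g*u$.

## 3 Optimizing treatment: the concentration plateau

Write $\Lambda=\ln(10)\cdot LR_{target}$, where $LR_{target}>0$ is the required base-10 log-reduction.

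**Problem 1.** *Minimize $|u|$ over all schedules $u$ and times $T$ such that $R(u,T)\ge\Lambda$.*

Denote the minimal value by $A(\Lambda)$. Katriel's ideal value is $AUC_{opt}=\Lambda/\sigma$.

**Theorem 1.** *Assume (A1)–(A3) and $n\ge2$. Problem 1 has a solution, and every solution $(u,T)$ has the following properties.*

*(i) The schedule begins with a bolus at time $0$, followed by a pause. Either it consists of finitely many boluses, or there are times $0<t_1\le t_2<T$ such that $C=c_{opt}$ on $[t_1,t_2]$, $du=c_{opt}\,dt$ on $(t_1,t_2)$, and the rest of $u$ consists of boluses whose times can accumulate only at $t_1$ and $t_2$.*

*(ii) There are positive constants $\Lambda_0,\tau,E$, depending only on $k$, $r$ and the $\mu_j$, such that for $\Lambda\ge\Lambda_0$ the second alternative holds with $t_1\le\tau<T-\tau\le t_2$, and*
$$A(\Lambda)=AUC_{opt}+E.$$

We call $[t_1,t_2]$ the *plateau* when $t_1<t_2$. Its level does not depend on the pharmacokinetics. Because of the initial pause, a bolus+continuous schedule with a nontrivial infusion is never optimal for $n\ge2$.

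The proof uses two lemmas. The first allows us to replace a part of an optimal schedule by a piece of different duration.

**Lemma 1.** *Problem 1 has a solution, and $A(\Lambda)\le\Lambda/\sigma+E_0$ with $E_0$ independent of $\Lambda$. Every solution $(u,T)$ satisfies the following.*

*(i) $R(\tilde u,\tilde T)\le\Lambda$ whenever $|\tilde u|\le|u|$. Moreover $R(u,T)=\Lambda$, $C(T)=zMIC$, $0\in\operatorname{supp}u$, and $u([T,\infty))=0$.*

*(ii) Suppose the part of $u$ on an interval $I\subset(0,T)$ takes the state $\xi$ to the state $\xi'$. Suppose another piece of schedule, of any duration, also takes $\xi$ to $\xi'$, with concentration $\tilde C$ satisfying $\int\tilde C=\int_IC$. Then $\int_IW(C)\le\int W(\tilde C)$.*

*Proof.* Under permanent infusion at rate $c_{opt}$, all $x_j$ remain below $c_{opt}$, and the concentration $C_\infty$ tends to $c_{opt}$ exponentially fast. Stop the infusion when the target is reached. By (2.2) and (2.3), we may take
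$$E_0=\int_0^\infty W(C_\infty)\,dt+c_{opt}\sum_j\mu_j^{-1}.$$

For some $K$ we have $k(c)\le r/2+Kc$, so $R(u,T)\ge0$ implies $T\le2K|u|/r$. A minimizing sequence can therefore be supported in a fixed compact interval. Along a subsequence the times converge and the measures converge weakly. Since $g$ is continuous and bounded, the concentrations converge pointwise and boundedly, and the limit is a solution.

(i) If $R(\tilde u,\tilde T)>\Lambda$, then $(1-\varepsilon)\tilde u$ is feasible and cheaper than $u$ for small $\varepsilon$. This proves the first assertion. It follows that $R(u,T)=\Lambda$ and that $T$ maximizes $R(u,\cdot)$, so $C(T)=zMIC$. If dosing began after time $0$, shifting it earlier would increase the reduction. Doses in $[T,\infty)$ do not affect $R(u,T)$, so there are none.

(ii) Insert the new piece in place of the old one, and shift the remaining doses and $T$ accordingly. By (2.2) the cumulative dose is unchanged. By (2.3) the reduction increases by $\sigma\big(\int_IW(C)-\int W(\tilde C)\big)$. Now apply (i). ∎

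The second lemma is the maximum principle for this problem, which we derive directly. For $\lambda>0$ put $W_\lambda(c)=c-\lambda(k(c)-r)$.

**Lemma 2.** *For every solution $(u,T)$ there is $\lambda>0$ such that*
$$\psi(s)=1-\lambda\Phi(s),\qquad \Phi(s)=\int_s^Tk'(C(t))\,g(t-s)\,dt,$$
*is non-negative on $(0,T]$ and vanishes on $\operatorname{supp}u\setminus\{0\}$. Put $\psi_1=\psi$ and $\psi_{j+1}=(1-D/\mu_j)\psi_j$. Then on $(0,T]$,*
$$\psi_{n+1}=P(-D)\psi=W_\lambda'(C)=:\omega, \tag{3.1}$$
$$W_\lambda(C)-\psi_1x_1+\sum_{j=2}^n\psi_j(x_{j-1}-x_j)=0. \tag{3.2}$$

*Proof.* We have $C>0$ on $(0,\infty)$, because $0\in\operatorname{supp}u$. By (A1) and (A3), $k'>0$ on $(0,\infty)$ and $ck'(c)$ is bounded on bounded sets. Define $\lambda$ by
$$|u|/\lambda=\int_0^Tk'(C)\,C\,dt.$$
For $s>0$, apply Lemma 1(i) to $(1-\varepsilon)u+\varepsilon|u|\delta_s$ and differentiate at $\varepsilon=0$. This gives $\Phi(s)\le1/\lambda$, and Fatou's lemma extends the inequality to $s=0$. By Tonelli's theorem, $\int\Phi\,du=|u|/\lambda$. Hence $\psi=0$ $u$-almost everywhere and, by continuity, on $\operatorname{supp}u\setminus\{0\}$.

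Differentiation shows that $\Phi$ is $n$ times continuously differentiable on $(0,T]$, with
$$P(-D)\Phi=k'(C),\qquad \Phi^{(j)}(T)=0\quad(0\le j<n). \tag{3.3}$$
This gives (3.1), and $\psi_j(T)=1$ for $j\le n$.

Let $\mathcal H$ be the left side of (3.2). By (2.1) and the relations $\psi_j'=\mu_j(\psi_j-\psi_{j+1})$, all terms of $d\mathcal H$ cancel except $-\psi'\,du$. This term vanishes too, since $\psi$ has a minimum at each point of $\operatorname{supp}u\setminus\{0\}$. Finally, $\mathcal H(T)=W_\lambda(C(T))-C(T)=0$. ∎

Let $Z$ be the set of zeros of $\psi$ in $(0,T)$. If $\psi_1,\dots,\psi_n$ all vanish at a time $t_*$, then solving (3.1) gives
$$\psi(s)=\int_s^{t_*}\omega(t)\,\hat g(t-s)\,dt\qquad(0<s\le T). \tag{3.4}$$

*Proof of Theorem 1(i).* By (2.4), between two zeros of $\psi_j$ there is a zero of $\psi_{j+1}$. The function $k'$ takes each value at most twice, and $0<C(t)\to0$ as $t\downarrow0$. So $\omega$ has no zeros near $0$, and $\psi$ has at most $n$ there. Since also $\psi(T)=1$, the set $Z$ is compact in $(0,T)$. Thus $0$ is isolated in $\operatorname{supp}u$, which gives the initial bolus and the pause. If $Z$ is finite, we are done.

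Suppose $Z$ accumulates at $t_*$ from one side. Then zeros of each of $\psi_1,\dots,\psi_{n+1}$ accumulate from that side, so all these functions vanish at $t_*$. By (3.1) and (3.2), both $W_\lambda'$ and $W_\lambda$ vanish at $C(t_*)$. Hence $C(t_*)$ is a critical point of $f$, and
$$C(t_*)=c_{opt},\qquad\lambda=1/\sigma.$$
By (W2), the zeros of $\omega$ near $t_*$ are zeros of $x_n-c_{opt}$. By (2.1) and (2.4), between two zeros of $x_j-c_{opt}$ the function $x_{j-1}-c_{opt}$ takes both a non-negative and a non-positive value. Descending through the continuous functions $x_n,\dots,x_2$, and then to $x_1$, we find that the limit of $x$ at $t_*$ from that side is $\bar x$.

Let $t_1$ and $t_2$ be the first and last accumulation points of $Z$. If $t_1<t_2$, the interval between them, with each endpoint included or excluded as appropriate, takes $\bar x$ to $\bar x$. So does an infusion at rate $c_{opt}$ of any duration, and for it $\int W(\tilde C)=0$. Lemma 1(ii) gives $C=c_{opt}$ on $[t_1,t_2]$, and therefore $du=c_{opt}\,dt$ on $(t_1,t_2)$. All points of $Z$ outside $[t_1,t_2]$ are isolated. ∎

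For part (ii) we show that the waste decreases geometrically on a sequence of nested intervals. Iterations of this type are familiar from energy methods for free boundaries (Antontsev et al. 2002).

*Proof of Theorem 1(ii).* Put $y=C-c_{opt}$. Call a time $s$ *$h$-close* if $|y^{(j)}(s+)|\le h^{n-j}$ for $0\le j<n$. All constants below are independent of $\Lambda$ and of the solution.

*Step 1. There is $K_1$ such that, if $I\subset[0,T]$ has length $h\le1$ and $\int_IW(C)\le h^{2n+1}$, then the midpoint of $I$ is $K_1h$-close.*

By (W1), $W(C)$ is at least a constant multiple of $\min(y^2,|y|)$. The Cauchy–Schwarz inequality then gives $\int_I|y|=O(h^{n+1})$. Choose a smooth $\chi\ge0$ supported in the interior of $I$, equal to $1$ on its middle half $I'$, with $\chi^{(j)}=O(h^{-j})$. Since $u\ge0$,
$$u(I')\le\int\chi\,du=c_{opt}\int\chi\,dt+\int y\,P(-D)\chi\,dt=O(h).$$
So the restriction $\nu$ of $du-c_{opt}\,dt$ to $I'$ has total variation $O(h)$. As $g^{(j)}(t)=O(t^{n-1-j})$, we get $(g*\nu)^{(j)}=O(h^{n-j})$ on $I'$ for $j<n$.

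Inside $I'$, the function $w=y-g*\nu$ solves $P(D)w=0$, and $\int_{I'}|w|=O(h^{n+1})$. Every solution of this equation satisfies
$$h^j\sup_{I'}|w^{(j)}|\le Kh^{-1}\int_{I'}|w|\qquad(j<n).$$
Indeed, after rescaling time by $h$, this is an equivalence of norms on the solution space of $\prod_j(D+h\mu_j)$, and it is uniform for $h\in[0,1]$ by compactness. Hence $y^{(j)}=O(h^{n-j})$ at the midpoint.

*Step 2. There are $h_*>0$ and $K_2$ such that, if $s<s'$ in $(0,T)$ are $h$-close, $h\le h_*$, and $\int_s^{s'}C\ge4c_{opt}$, then $\int_s^{s'}W(C)\le K_2h^{2n+1}$.*

For $N\ge1$, let $q$ be the polynomial of degree at most $2n-1$ with $q^{(j)}(0)=y^{(j)}(s+)$ and $q^{(j)}(Nh)=0$ for $j<n$. Since $h^{n-j}\le N^{-1}(Nh)^{n-j}$ for these $j$, rescaling gives
$$|q^{(j)}|\le K N^{-1}(Nh)^{n-j}\quad\text{on }[0,Nh],\qquad 0\le j\le n,$$
where $K$ depends only on $n$. Fix $N$ so large that $|q|\le c_{opt}$ and $|P(D)q|\le c_{opt}$ whenever $h\le h_*:=1/N$.

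The non-negative dosing rate $c_{opt}+P(D)q$ then takes $x(s)$ to $\bar x$, with $\int\tilde C\le2c_{opt}$ and $\int W(\tilde C)=O(h^{2n+1})$. The same construction takes $\bar x$ to $x(s')$. Between these two pieces insert an infusion at rate $c_{opt}$, of the duration that makes the total of $\int\tilde C$ equal to $\int_s^{s'}C$. Lemma 1(ii) proves the claim.

*Step 3. Iteration.* By (2.3) and Lemma 1, $\int_0^TW(C)\le E_0$. Put $h_i=2^{-i}E_0^{1/(2n+1)}$, and fix $\eta>0$ such that
$$\eta h_0\le1,\qquad K_1\eta h_0\le h_*,\qquad K_2(K_1\eta)^{2n+1}\le2^{-(2n+1)}.$$
Let $Q=\lceil\eta^{-2n-1}\rceil$ and $\tau=2Q\eta h_0$.

We have $T\ge\Lambda/(k_{max}-r)$. The bound on $\int_0^TW(C)$ also bounds the total time in $[0,T]$ during which $C\le c_{opt}/2$. So there is $\Lambda_0$ such that $\Lambda\ge\Lambda_0$ implies
$$T\ge2\tau+1,\qquad\int_\tau^{T-\tau}C\ge4c_{opt}.$$

Starting from $I_0=[0,T]$, we construct nested intervals $I_i$ with $\int_{I_i}W(C)\le h_i^{2n+1}$. At each end of $I_i$ take $Q$ consecutive subintervals of length $\eta h_i$. On one of them $\int W(C)\le(\eta h_i)^{2n+1}$, and by Step 1 its midpoint is $K_1\eta h_i$-close. Let $I_{i+1}$ join the two midpoints found in this way. Each endpoint moves by at most $\sum_iQ\eta h_i=\tau$ in total, so all these intervals contain $[\tau,T-\tau]$. Step 2 therefore applies, and gives the required bound on $I_{i+1}$. Letting $i\to\infty$, we obtain $C=c_{opt}$ on $[\tau,T-\tau]$.

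Finally, let $e(\Lambda)=A(\Lambda)-\Lambda/\sigma$. Changing the length of the plateau by $\delta\ge-1$ changes the dose by $c_{opt}\delta$ and the reduction by $\sigma c_{opt}\delta$. Hence $e(\Lambda')\le e(\Lambda)$ whenever $\Lambda,\Lambda'\ge\Lambda_0$ and $|\Lambda-\Lambda'|\le\sigma c_{opt}$. By symmetry, $e$ is constant on $[\Lambda_0,\infty)$. It is positive by (2.3). ∎

## 4 Two compartments: the three-bolus schedule

Let $n=2$. Then $g$ rises to a single maximum and decreases to $0$. Put $M_0=c_{opt}/\max g$. For $M>M_0$, the single-dose curve $Mg$ rises through $c_{opt}$ at a time $s_-(M)$, falls through $c_{opt}$ at $s_+(M)$, and falls through $zMIC$ at $s_z(M)$. Define
$$F(M)=\int_0^{s_+}W(Mg)\,dt,\qquad G(M)=\int_{s_-}^{s_z}W(Mg)\,dt+\int_{s_z}^\infty Mg\,dt.$$
These will be the amounts wasted in starting and in ending the treatment. For $M\ge0$ define also
$$J(M)=\int_0^\infty W_+(Mg)\,dt,\qquad W_+(c)=W(\max(c,c_{opt})).$$

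**Theorem 2.** *Assume (A1)–(A3) and $n=2$. The functions $F$ and $G$ have unique minimizers $M_{in}$ and $M_{out}$ on $(M_0,\infty)$. These are, respectively, the unique solutions of*
$$\int_0^{s_+}k'(Mg)\,g\,dt=\sigma\int_0^{s_+}g\,dt,\qquad \int_{s_-}^{s_z}k'(Mg)\,g\,dt=\sigma\int_{s_-}^\infty g\,dt. \tag{4.1}$$
*The constant of Theorem 1 is $E=F(M_{in})+G(M_{out})$.*

*(i) For every $\Lambda>0$, every optimal schedule is one of the following:*

- *(a) a single bolus at time $0$;*
- *(b) a bolus at time $0$ and one further bolus, given when $C\ge c_{opt}$;*
- *(c) the schedule*
$$u^*=M_{in}\,\delta_0+m_1\,\delta_{t_1}+c_{opt}\mathbf 1_{(t_1,t_1+\ell)}\,dt+m_2\,\delta_{t_1+\ell},$$
*where*
$$t_1=s_+(M_{in}),\qquad m_1=-aM_{in}\,g'(t_1)>0,\qquad m_2=aM_{out}\,g'(s_-(M_{out}))>0,$$
*and $\ell>0$ is determined by $|u^*|=AUC_{opt}+E$.*

*(ii) The schedule $u^*$ is the unique optimal schedule whenever*
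$$2J(AUC_{opt}/2)\ge E. \tag{4.2}$$

Since $J(M)\to\infty$, condition (4.2) holds for all large targets. The schedule $u^*$ is easy to describe. The loading dose deliberately overshoots $c_{opt}$. Nothing more is given until the concentration has fallen back to $c_{opt}$. A second bolus then stops the fall, and the infusion begins. Treatment ends with a third bolus, which causes a second overshoot. The target affects only the length of the infusion.

Uniqueness rests on a convexity property that holds even for sigmoidal $k$.

**Lemma 3.** *$F$ and $G$ are strictly convex functions of $\ln M$ for $M>M_0$.*

*Proof.* The function $v=g'/g$ satisfies
$$v'=-(v+\mu_1)(v+\mu_2).$$
Both factors are positive, because $g'+\mu_2g=\mu_1\mu_2e^{-\mu_1t}$, and symmetrically. For $z>0$, let $\rho_-(z)$ and $\rho_+(z)$ be the values of $1/|v|$ at the points where $g=e^{-z}\max g$, on the rising and falling branches respectively. Then
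$$\rho_-'=-\rho_-(\mu_1\rho_-+1)(\mu_2\rho_-+1),\qquad \rho_+'=-\rho_+(\mu_1\rho_+-1)(\mu_2\rho_+-1),$$
with $\mu_j\rho_+>1$. Each equation has the form $\rho'=-p(\rho)$, with $p$ and $p'$ positive on the range of $\rho$. Hence $\rho''=p'(\rho)p(\rho)>0$.

We have $W(c)\le c$ exactly when $c\ge zMIC$. Using $c=Mg(t)$ as the variable of integration, and writing $z=\ln M+\ln(\max g/c)$, we obtain
$$F(M)=J(M)+\int_0^{c_{opt}}W(c)\,\rho_-(z)\,\frac{dc}c,$$
$$G(M)=J(M)+\int_0^{c_{opt}}\min(W(c),c)\,\rho_+(z)\,\frac{dc}c.$$
Both integrals are positive and convex in $\ln M$. By (W1), $J$ is strictly convex in $\ln M$ for $M>M_0$. ∎

*Proof of Theorem 2.* (i) At a point of $Z$ we have $\psi=\psi'=0$ and $\psi''\ge0$. Thus (3.2) and (3.1) give
$$W_\lambda(C)=0,\qquad W_\lambda'(C)=a\psi''\ge0.$$
Since $W_\lambda(c)=c(1-\lambda f(c))$, this says that $f(C)=1/\lambda$ and $f'(C)\le0$. So $C$ takes the same value $c_+\ge c_{opt}$ at all points of $Z$. By (A3), $W_\lambda'>0$ on $(c_+,\infty)$.

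Suppose $s<s'$ belong to $Z$ and no point between them does. On $(s,s')$ there is no dosing, so $aC''=-C<0$ at any critical point of $C$. Hence $C>c_+$, and $\omega>0$, on $(s,s')$. Formula (3.4) with $t_*=s'$ gives $\psi(s)>0$, a contradiction. The compact set $Z$ is therefore empty, a point, or an interval. The first two cases give (a) or (b).

In the remaining case, Theorem 1(i) and its proof show that $Z=[t_1,t_2]$ is a plateau and that $\lambda=1/\sigma$. Boluses can occur only at $0$, $t_1$ and $t_2$. If there were no bolus at one end of the plateau, then $C'=0$ and $C''<0$ there, on the side away from the plateau. We would have $C<c_{opt}$ and $\omega<0$ nearby on that side. As $\hat g(t)$ has the sign of $t$, (3.4) would give $\psi<0$. So both boluses are present, and
$$C'(t_1-)<0<C'(t_2+).$$

It follows that $C=Mg$ on $[0,t_1]$, with $M>M_0$ and $t_1=s_+(M)$. On the rising branch $g'/g$ takes every positive value. Matching $C(t_2)$ and $C'(t_2+)$ therefore shows that, for some $M'>M_0$,
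$$C(t)=M'g\big(t-t_2+s_-(M')\big)\qquad(t\ge t_2).$$

Conversely, any $M,M'>M_0$ and any plateau length $\ell>0$ define a schedule of this kind. With $T$ the time at which its last piece falls to $zMIC$, (2.3) reads
$$|u|=R(u,T)/\sigma+F(M)+G(M'). \tag{4.3}$$
If a small change of $M$ or $M'$ lowered $F(M)+G(M')$, we could adjust $\ell$ to keep $|u|$ fixed, and so increase $R$. This contradicts Lemma 1(i). Hence $M$ and $M'$ are local minimizers, and by Lemma 3 they are the unique minimizers and the only critical points. This proves (c); the formulas for $m_1$ and $m_2$ are the jumps of $aC'$.

By Theorem 1(ii) a plateau does occur for large $\Lambda$. So the minimizers exist, and $E$ has the stated value. The equations $F'=0$ and $G'=0$ are (4.1), because the boundary terms vanish: $W(c_{opt})=0$ and $W(zMIC)=zMIC$.

(ii) The functions $W_+$ and $J$ are convex, non-decreasing, and zero at $0$. Hence
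$$2J\big((M_{in}+M_{out})/2\big)\le J(M_{in})+J(M_{out})<E,$$
and (4.2) implies $M_{in}+M_{out}<AUC_{opt}$. The sum of the three boluses equals the area under the two end pieces of $C$, which is at most $M_{in}+M_{out}$. So the equation $|u^*|=AUC_{opt}+E$ gives $\ell>0$, and $u^*$ is feasible by (4.3).

Now consider a feasible schedule with two boluses $m,m'\ge0$, so that $m+m'\ge AUC_{opt}$. The function $W_+$ is superadditive, and $W_+(c)\le\min(W(c),c)$. Also $W_+(C)<W(C)$ near $t=0$. By (2.3),
$$m+m'-AUC_{opt}>\int_0^\infty W_+(C)\,dt\ge J(m)+J(m')\ge2J(AUC_{opt}/2)\ge E.$$
Such a schedule costs more than $u^*$, which excludes (a) and (b). ∎

## 5 Application to a Hill-type pharmacodynamic function

Take the $E_{max}$ model with $k_{max}=4r$, and measure concentration in units of the half-saturation constant. Then
$$k(c)=\frac{4rc}{1+c},\qquad c_{opt}=1,\qquad zMIC=\frac13,\qquad\sigma=r,\qquad W(c)=\frac{(c-1)^2}{1+c}.$$
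Let the drug be absorbed at rate $2\mu$ and eliminated at rate $\mu$. With $v=1-2e^{-\mu t}$, a single dose $M$ produces the concentration $p(1-v^2)$, whose peak is $p=\mu M/2$. Put $v_1=\sqrt{1-1/p}$ and $v_2=\sqrt{1-1/(3p)}$. The equations (4.1) become
$$\int_{-1}^{v_1}\frac{4(1+v)\,dv}{(1+p-pv^2)^2}=\frac{(1+v_1)^2}2,\qquad \int_{-v_1}^{v_2}\frac{4(1+v)\,dv}{(1+p-pv^2)^2}=2-\frac{(1-v_1)^2}2.$$
Their numerical roots are $p\approx1.17$ and $p\approx1.12$, so the two overshoots are about 17% and 12%. The resulting schedule, with rounded values, is:

| Component | Time | Amount |
|---|---|---|
| Loading bolus | $0$ | $2.33/\mu$ |
| Second bolus | $t_1=1.17/\mu$ | $0.27/\mu$ |
| Infusion | $t_1$ to $t_1+\ell$ | rate $1$ |
| Final bolus | $t_1+\ell$ | $0.49/\mu$ |

Condition (4.2) can be checked without these roots. As $M\downarrow M_0$, the bounds $W\le1$ before the peak and $\min(W(c),c)\le c$ after it give $E\le(\ln2+3/2)/\mu$. A dose $8/\mu$ keeps $C\ge3$, and hence $W\ge1$, for a time $(\ln3)/\mu$. Since $2\ln3>\ln2+3/2$, condition (4.2) holds whenever $\Lambda\ge16r/\mu$. In particular, this schedule is the unique optimum for $LR_{target}=7$ and $r\le\mu$.

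## 6 Three or more compartments: infinitely many boluses

One might expect each further compartment to require a few more boluses. In fact no finite number suffices.

**Theorem 3.** *Assume (A1)–(A3) and $n\ge3$. If an optimal schedule has a plateau $[t_1,t_2]$, then its bolus times accumulate at $t_1$ from the left and at $t_2$ from the right. In particular, this holds for every optimal schedule when $\Lambda\ge\Lambda_0$.*

The proof uses the known total positivity of Bernstein-type bases (see Carnicer and Peña 1994; Mazure 2005). We derive the form we need from two classical facts about matrices (Pinkus 2010, Chapters 2 and 3).

- *Fekete's criterion.* If all minors formed from consecutive rows and consecutive columns are positive, then all minors are positive.
- *Variation diminishing.* If all minors of a matrix $\mathsf A$ are positive and $\beta\ne0$, then $\mathsf A\beta$ has no more sign changes than $\beta$. Zero entries of $\beta$ are omitted from the count, and zero entries of $\mathsf A\beta$ may be given arbitrary signs.

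**Lemma 4.** *Let an $n$-dimensional space of analytic functions on $\mathbb R$ have property (Z), and let $s<t_*$. The space has a basis $B_0,\dots,B_{n-1}$, positive on $(s,t_*)$, such that $B_i$ has zeros of exact orders $i$ at $s$ and $n-1-i$ at $t_*$. Moreover:*

*(i) $B_i/B_j$ is strictly decreasing on $(s,t_*)$ for $i<j$.*

*(ii) Suppose $w=\sum\beta_iB_i$ vanishes at points $b_1<b_2$ of $(s,t_*)$, that $\beta_0>0$, and that $(\beta_i)$ has at most two sign changes. Then $w$ has the strict signs $+,-,+$ on $(s,b_1)$, $(b_1,b_2)$, $(b_2,t_*)$.*

*Proof.* Each $B_i$ is defined by $n-1$ linear conditions, and by (Z) it has no further zeros. We choose it positive on $(s,t_*)$.

A nontrivial combination of $d$ consecutive $B_i$ has at least $n-d$ zeros at the endpoints, and so at most $d-1$ inside. Their determinant at $d$ increasing points of $(s,t_*)$ therefore never vanishes, and has constant sign. Take the points $s+\varepsilon,\dots,s+d\varepsilon$ and let $\varepsilon\to0$. The leading term is a positive multiple of a Vandermonde determinant, so the sign is positive. By Fekete's criterion, all minors of $(B_i(a_m))$ are positive for any increasing points $a_m$ in $(s,t_*)$. The minors of order two give (i).

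For (ii), evaluate $w$ at any five points $a_0<b_1<a_1<b_2<a_2$ in $(s,t_*)$. Unless both $w(a_0)w(a_1)<0$ and $w(a_1)w(a_2)<0$, the zero entries can be given signs that produce three sign changes. This is impossible, and $w(s)>0$ fixes the pattern. ∎

*Proof of Theorem 3.* On the plateau $\psi=0$ and $\lambda=1/\sigma$. Thus $\omega=W'(C)$, and (3.4) holds with $t_*=t_1$ or $t_*=t_2$. Suppose the conclusion fails at $t_*$. Let $I$ be the maximal dose-free open interval in $(0,T)$ adjacent to $t_*$, and let $s$ be its other endpoint.

On $I$, the concentration coincides with a non-constant element of $\mathcal S$, whose derivative has a zero of order at least $n-2$ at $t_*$. By (Z), this derivative has at most one other zero.

We claim that, *moving away from $t_*$ along $I$, the concentration is either monotone, or first rises and then falls.* If $t_*=t_1$, then $C>c_{opt}$ just before $t_1$, since otherwise (W2) and (3.4) would give $\psi<0$. This proves the claim at $t_1$. If $t_*=t_2$, the dose-free continuation of $C$ is positive and tends to $0$, so a turning point after $t_2$ must be a maximum.

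There are three cases.

*Case 1: $s=0$.* Here $C$ is a multiple of $g$ on $I$, and $g'(0)=0$ because $n\ge3$. So $C'$ has no zero in $I$, and $C$ increases from $0$ to $c_{opt}$. This contradicts $C>c_{opt}$ just before $t_1$.

*Case 2: $s=T$.* Put $\kappa=k'(C)\mathbf 1_{\{t\le T\}}$, and extend $\Phi$ by zero beyond $T$. By (3.3), $P(-D)\Phi=\kappa$ on $(t_1,\infty)$ in the sense of distributions. Since $\Phi$ is constant on the plateau, $\Phi'$ has compact support in $(t_1,\infty)$. Hence, integrating over this interval,
$$\int w\,d\kappa=\int\Phi'\,P(D)w\,dt=0\qquad(w\in\mathcal S). \tag{6.1}$$

Let $b_1\ge t_2$ be the time at which $C$ begins to fall. Let $b_2\in(b_1,T]$ be the time at which it reaches $\max(c_{infl},zMIC)$. By (A3), $\kappa$ is non-increasing on $(t_1,b_1]$, strictly increasing on $[b_1,b_2]$, and non-increasing afterwards, including its jump at $T$.

Choose a nonzero solution $w$ of $\prod_{j=1}^3(1+D/\mu_j)w=0$ that vanishes at $b_1$ and $b_2$. It belongs to $\mathcal S$. By (Z) for this third-order equation, these zeros are simple and there are no others, so we may take $w$ to have the signs $-,+,-$. Then $\int w\,d\kappa>0$, contradicting (6.1).

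*Case 3: $0<s<T$.* Now $s\in Z$, so $\psi(s)=\psi'(s)=0$. By (3.4), $\omega$ is orthogonal on $I$ to $\hat g(\cdot-s)$ and $\hat g'(\cdot-s)$. These functions span the elements of $\mathcal S$ with a zero of order at least $n-2$ at $s$.

If necessary, reverse time so that $s<t_*$. This preserves (Z), the orthogonality, and the claim about the shape of $C$, which are all that we use below. In the basis of Lemma 4,
$$\int_I\omega B_{n-2}\,dt=\int_I\omega B_{n-1}\,dt=0. \tag{6.2}$$
If $\omega$ changed sign at most once, Lemma 4(i) would provide a combination of $B_{n-2}$ and $B_{n-1}$ with the same sign as $\omega$, contradicting (6.2). So $\omega$ changes sign at least twice.

By (W2) and the shape of $C$, this can happen in only one way. There are points $s<b_1<b_2<p<t_*$ such that $C$ rises through $c_1$ at $b_1$, rises through $c_{opt}$ at $b_2$, peaks at $p$, and then falls to $c_{opt}$. The signs of $\omega$ are then $+,-,+$, with changes at $b_1$ and $b_2$. (For concave $k$ we have $c_1=0$, and this is already impossible.)

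The function $C'$ has a zero of order at least $n-2$ at $t_*$, vanishes at $p$, and is positive on $(s,p)$. Therefore
$$C'=\alpha_0B_0-\alpha_1B_1,\qquad\alpha_0,\alpha_1>0.$$
On $(s,p)$, the quotient
$$\frac{C'}{B_{n-1}}=\frac{B_1}{B_{n-1}}\left(\alpha_0\frac{B_0}{B_1}-\alpha_1\right)$$
is a product of positive, strictly decreasing functions. Let $w=\beta B_{n-2}+\gamma B_{n-1}$ agree with $C'$ at $b_1$ and $b_2$, which is possible by Lemma 4(i). Then $w/B_{n-1}$ is larger at $b_1$ than at $b_2$, and so $\beta>0$.

The coefficients of $C'-w$ are
$$(\alpha_0,\,-\alpha_1,\,0,\dots,0,\,-\beta,\,-\gamma),$$
or $(\alpha_0,-\alpha_1-\beta,-\gamma)$ when $n=3$. They have at most two sign changes. By Lemma 4(ii), $C'-w$ has the same sign as $\omega$ throughout $I$. Using (6.2) and (W1), we obtain
$$0<\int_I\omega\,(C'-w)\,dt=\int_IW'(C)\,C'\,dt=W(c_{opt})-W(C(s))\le0,$$
a contradiction. ∎

## 7 Discussion

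The concentration $c_{opt}$ was derived without reference to pharmacokinetics. Theorem 1 shows that, for a chain of any length $n\ge2$ and a sufficiently large target, optimal treatment attains it exactly. The chain determines only how treatment starts and ends, and adds a fixed amount $E$ to the dose.

For two compartments the optimum is simple. Its opening resembles effect-site targeting in anaesthesia (Shafer and Gregg 1992), which also uses a bolus, a pause and an infusion. That method chooses the bolus to avoid overshooting the target. When the aim is to minimize the antimicrobial dose, an overshoot is necessary both before and after the infusion.

For three or more compartments and large targets, the exact optimum cannot be administered, and it serves as a benchmark for practical schedules. We have not proved uniqueness in this case, nor given an explicit value of $\Lambda_0$. It would be useful to know how quickly the minimal dose is approached as more boluses are permitted.

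Our analysis requires the infection to lie at the end of the chain. Side compartments generally introduce zeros into the transfer function, and are not covered. We have also assumed exponential growth of a single susceptible population, and no upper bound on the dosing rate. Whether the plateau survives when these assumptions are relaxed remains to be studied.

## References

Antontsev SN, Díaz JI, Shmarev S (2002) *Energy Methods for Free Boundary Problems.* Birkhäuser, Boston.

Carnicer JM, Peña JM (1994) Totally positive bases for shape preserving curve design and optimality of B-splines. Comput. Aided Geom. Design 11:633–654.

Katriel G (2023) Optimizing antimicrobial treatment schedules: some fundamental analytical results. arXiv:2303.09351.

Ledzewicz U, Schättler H (2009) Singular controls and chattering arcs in optimal control problems arising in biomedicine. Control Cybernet. 38:1501–1523.

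Ledzewicz U, Schättler H (2021) On the role of pharmacometrics in mathematical models for cancer treatments. Discrete Contin. Dyn. Syst. Ser. B 26:483–499.

Leszczyński M, Ledzewicz U, Schättler H (2020) Optimal control for a mathematical model for chemotherapy with pharmacometrics. Math. Model. Nat. Phenom. 15:69.

Mazure M-L (2005) Chebyshev spaces and Bernstein bases. Constr. Approx. 22:347–363.

Pinkus A (2010) *Totally Positive Matrices.* Cambridge University Press, Cambridge.

Robbins H (1980) Junction phenomena for optimal control with state-variable inequality constraints of third order. J. Optim. Theory Appl. 31:85–99.

Shafer SL, Gregg KM (1992) Algorithms to rapidly achieve and maintain stable drug concentrations at the site of drug effect with a computer-controlled infusion pump. J. Pharmacokinet. Biopharm. 20:147–169.

Zelikin MI, Borisov VF (1994) *Theory of Chattering Control.* Birkhäuser, Boston.
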